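\documentclass[onecolumn,amsmath,amssymb,prx,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}

\begin{document}

\title{Sample complexity of probing measurement-induced ensembles without a simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many experimental repetitions are needed to detect structure in an ensemble of post-measurement quantum states when no simulation of the dynamics is available. McGinley showed that such an observer cannot tell the ensemble from its average state before measurement outcomes begin to repeat, which for $N$ equally likely outcomes takes of order $\sqrt N$ repetitions. That bound does not depend on the states, and is silent about what happens afterwards. We replace it by upper and lower bounds that match up to a universal constant, for each ensemble individually and in every Hilbert space dimension. The answer is expressed through Bures distances between the moments of the ensemble and tensor powers of its average. It holds throughout the regime where no individual outcome can be postselected, and without restriction when the outcomes are equally likely. The true cost can be of order $N$, can be set by triple coincidences rather than pairs, and is raised by a factor exponential in the number of qubits when local depolarizing noise acts on a state design. The proof rests on a dimension-free comparison theorem for randomly shuffled products of quantum states. We also treat arbitrary reference ensembles, and observers who hold a partial simulation.
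\end{abstract}

\maketitle

\section{Introduction}

A many-body system that is measured during its evolution ends up in a state that depends on the random record of outcomes. The resulting ensemble can have structure that leaves no trace in its average state, as in measurement-induced entanglement transitions \cite{Li,Skinner} and emergent state designs \cite{Ho,Cotler}. This structure is hard to observe, because preparing any chosen member of the ensemble takes exponentially many attempts.

One remedy is to correlate the data with a classical simulation \cite{McGinley,Garratt}. McGinley also proved that some such input is necessary \cite[Theorem 2]{McGinley}. If outcome $z$ has probability $p_z$, an observer who treats all outcomes symmetrically and takes $M$ samples can distinguish the ensemble from its average state with probability at most
\begin{equation}
p_{\rm succ}\le \frac12+M^2\sum_z p_z^2 .\label{eq:old}
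\end{equation}
For $N$ equally likely outcomes this becomes vacuous at the birthday scale $M\sim\sqrt N$, while postselection begins only at $M\sim N$. In the exponentially wide window between them, many outcomes occur more than once. What these coincidences reveal must depend on the states, which do not appear in Eq.~\eqref{eq:old}.

In this paper we find the sample complexity of this task throughout that window, for every ensemble, up to a universal constant factor. Related quantum results answer different questions. Fanizza, Salvia and Giovannetti \cite{Fanizza} showed that testing whether $N$ labelled states of dimension $d$ are identical, or $\epsilon$-far from identical, takes $\Theta(d\sqrt N/\epsilon^2)$ samples. This is a worst case over ensembles, and does not give the cost for a specified one. Du \emph{et al.} \cite{Du} proved worst-case exponential lower bounds for estimating nonlinear properties, as well as computational hardness results, in a stronger access model where a purification of the ensemble is supplied. Yao and Zhuang \cite{Yao} studied tests between two finite ensembles, and bounded the number of samples needed to separate two state designs.

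Our method has classical antecedents. Treating the numbers of $k$-fold coincidences as independent Poisson variables is an established way to prove lower bounds for symmetric tests \cite{RRSS,Valiant}. Blanc, Canonne and Waingarten \cite{BCW} reduced shuffled samples to independent ones to obtain instance-optimal uniformity tests, up to polylogarithmic factors. Han and Niles-Weed related the error of the independent approximation to the permanent of an overlap matrix \cite{HNW1}, an approach developed in Refs.~\cite{LiangHan,HNW2} and adopted here. Our main technical contribution is to show that, for noncommuting states of any dimension, this error is controlled by the signal that two copies of each state would provide. This is what closes the gap between the upper and lower bounds.

\section{Summary of main results}

\subsection{Setup}

In each repetition a device returns one of $N$ labels $z$, with probability $p_z>0$, together with a $d$-dimensional state $\rho_z$. We write $p_{\max}=\max_zp_z$ and $\sigma=\sum_zp_z\rho_z$. An observer takes $M$ samples and must decide between two equally likely possibilities,
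\begin{equation}
\mathcal E=\{(p_z,\rho_z)\},\qquad \mathcal E'=\{(p_z,\rho'_z)\}.
\end{equation}
Until Section~\ref{sec:partial} the reference ensemble is the structureless one, $\rho_z'=\sigma$.

Following Ref.~\cite{McGinley}, a strategy is \emph{simulation-free} if it is invariant under permutations of the label set. It may measure all $M$ quantum registers jointly, and may depend on any property of $\mathcal E$ that is unchanged by relabelling. Two strings of labels are related by a permutation exactly when they have the same coincidence pattern $R$, the partition of $\{1,\dots,M\}$ into repetitions with equal labels. The observer therefore effectively holds
\begin{equation}
\Omega_M=\bigoplus_R\ \sum_{\vec z\text{ with pattern }R}\ \bigotimes_{i=1}^Mp_{z_i}\rho_{z_i},
\end{equation}
or its counterpart $\Omega'_M$. The optimal success probability is $p_{\rm succ}(M)=\frac12+\frac14\|\Omega_M-\Omega_M'\|_1$, and the sample complexity $M_*$ is the least $M$ with $p_{\rm succ}(M)\ge2/3$.

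We use $c,C$ for positive universal constants, whose values may change between equations. The symbols $\gtrsim$ and $\asymp$ denote inequality and equality up to such constants.

\subsection{Results and structure of paper}

In Section~\ref{sec:main} we define a function $\Phi$ that adds up the evidence carried by coincidences of each order. Our main result, Theorem~\ref{thm:main}, says that $\Phi$ determines $M_*$. It contains Eq.~\eqref{eq:old} up to the value of the constant, and it remains informative far beyond the birthday scale.

Section~\ref{sec:shuffle} presents the comparison theorem behind this result. In Section~\ref{sec:examples} we obtain a closed formula for equally likely outcomes, and evaluate it for the ensembles in Table~\ref{tab}. Section~\ref{sec:partial} treats partial simulations and general reference ensembles. Proofs are given in the appendices.

\section{Coincidences: What a simulation-free observer can learn}\label{sec:main}

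For positive operators $X,Y$, not necessarily normalized, the Bures distance $\beta$ is defined by
\begin{equation}
\beta(X,Y)^2=\Tr X+\Tr Y-2\big\|\sqrt X\sqrt Y\big\|_1 .
\end{equation}
Suppose the number of repetitions is Poisson distributed with mean $m$. Label $z$ then occurs exactly $k$ times with probability $w_k(mp_z)$, where $w_k(\lambda)=e^{-\lambda}\lambda^k/k!$. When this happens the observer holds $\rho_z^{\otimes k}$, but cannot use the name $z$. This motivates the definitions
\begin{align}
\Phi(m)&=\sum_{k\ge1}\beta\Big(\sum_zw_k(mp_z)\,\rho_z^{\otimes k},\ \sum_zw_k(mp_z)\,(\rho'_z)^{\otimes k}\Big)^2,\label{eq:Phi}\\
M_\Phi&=\inf_{m>0}\frac{m}{\min\{1,\Phi(m)\}}.
\end{align}
Thus $M_\Phi$ is the cost of collecting one unit of evidence, using batches of the best size.

\begin{theorem}\label{thm:main}
Let $\mathcal E$ be any ensemble and let $\rho'_z=\sigma$. Let $\gamma_M\le\min\{1,M^2\sum_zp_z^2\}$ be the probability that some label repeats among $M$ samples. Then
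\begin{equation}
p_{\rm succ}(M)\le\frac12+C\sqrt{\gamma_M}\,\Big(\sqrt{\Phi(4M)}+Mp_{\max}\Big)\label{eq:new}
\end{equation}
for every $M$, and
\begin{equation}
c\,\min\{M_\Phi,1/p_{\max}\}\le M_*\le48\,M_\Phi.\label{eq:two}
\end{equation}
If the labels are equally likely, the terms containing $p_{\max}$ can be omitted from both bounds, so that $M_*\asymp M_\Phi$.
\end{theorem}

The scale $1/p_{\max}$ is the cost of postselecting on the likeliest outcome. Since Eq.~\eqref{eq:two} gives $\min\{M_*,1/p_{\max}\}\asymp\min\{M_\Phi,1/p_{\max}\}$, it settles the problem in the whole regime $Mp_z\ll1$ considered in Ref.~\cite{McGinley}. To compare with Eq.~\eqref{eq:old}, we show in Appendix~\ref{app:main} that
\begin{equation}
\Phi(m)\le3m^2\sum_zp_z^2.\label{eq:crude}
\end{equation}
As $p_{\max}^2\le\sum_zp_z^2$, the advantage allowed by Eq.~\eqref{eq:new} is always $O(M^2\sum_zp_z^2)$.

The upper bound in Eq.~\eqref{eq:two} is achieved by measuring registers jointly only when they carry the same label. In the range where the bounds match, entangling measurements across different labels therefore save at most a constant factor.

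\section{Comparing shuffled quantum states}\label{sec:shuffle}

With a Poisson number of repetitions, the data attached to different labels are independent. Under the two hypotheses, label $z$ supplies the \emph{record}
\begin{equation}
P_z=\bigoplus_{k\ge0}w_k(mp_z)\,\rho_z^{\otimes k},\qquad Q_z=\bigoplus_{k\ge0}w_k(mp_z)\,(\rho'_z)^{\otimes k}.\label{eq:record}
\end{equation}
A simulation-free observer sees these $N$ records in a random order. For any states $P_1,\dots,P_N$, we accordingly define
\begin{equation}
S_P=\frac1{N!}\sum_{\pi}\bigotimes_{i=1}^NP_{\pi(i)},\qquad \bar P=\frac1N\sum_zP_z,\qquad W_P=\frac1N\sum_zP_z\otimes P_z,
\end{equation}
where $\pi$ runs over permutations. For the records \eqref{eq:record} we have $\Phi(m)=N\beta(\bar P,\bar Q)^2$.

It is tempting to replace $S_P$ by $\bar P^{\otimes N}$, but this can fail badly. If $P_z=|z\rangle\langle z|$ and $Q_z=I/N$, then $\bar P=\bar Q$, although $S_P$ and $S_Q$ are almost orthogonal for large $N$ (see also Ref.~\cite{BCW}). The next theorem shows that such a failure is always visible in $W_P$, provided the family $Q$ has little structure of its own. We measure this structure by
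\begin{equation}
\kappa=\|A_Q-J/N\|_2,\qquad (A_Q)_{zy}=\frac1N\Tr\big[Q_z\bar Q^{-1/2}Q_y\bar Q^{-1/2}\big],\label{eq:kappa}
\end{equation}
where $J$ is the all-ones matrix, $\|\cdot\|_2$ is the Frobenius norm, and inverses are taken on the support. The matrix $A_Q$ is a quantum version of the overlap matrix of Ref.~\cite{HNW1}. If all $Q_z$ are equal, then $\kappa=0$.

\begin{theorem}\label{thm:shuffle}
Let $P_1,\dots,P_N$ and $Q_1,\dots,Q_N$ be states on a finite-dimensional space, or block-diagonal states on a countable direct sum of such spaces. Put $\phi=N\beta(\bar P,\bar Q)^2$ and $\varepsilon^2=N\beta(W_P,W_Q)^2$. Then
\begin{equation}
\frac{\phi}{2+\phi}\le\beta(S_P,S_Q)^2\le C(\varepsilon^2+\kappa^2).
\end{equation}
The lower bound continues to hold after a suitable measurement is applied to each of the $N$ systems separately.
\end{theorem}

No assumption is made on the family $P$, and $C$ depends on neither $N$ nor the dimension. The link to Theorem~\ref{thm:main} is that a record with parameter $2m$ can be split into two independent records with parameter $m$. Hence $\phi=\Phi(m)$ and $\varepsilon^2\le\Phi(2m)$, and the same function governs both sides.

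\section{Evaluating the sample complexity}\label{sec:examples}

In this section the labels are equally likely. Let
\begin{equation}
\rho^{(k)}=\frac1N\sum_z\rho_z^{\otimes k},\qquad\beta_k=\beta\big(\rho^{(k)},\sigma^{\otimes k}\big),\qquad m_k=\bigg(\frac{k!\,N^{k-1}}{\beta_k^2}\bigg)^{1/k}.\label{eq:mk}
\end{equation}
Roughly speaking, $m_k$ is the number of repetitions at which $k$-fold coincidences become decisive.

\begin{corollary*}
Let $m_0=\min_{k\ge2}m_k$. Then $c\,m_0\le M_*\le48\,e^{m_0/N}m_0$. In particular, $\min\{M_*,N\}\asymp\min\{m_0,N\}$.
\end{corollary*}

The corollary and the following examples are derived in Appendix~\ref{app:examples}.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lll}
Ensemble & Parameter & Sample complexity $M_*$\\ \hline
Pure states & $h=1-\Tr\sigma^2\ge1/N$ & $\asymp\sqrt{N/h}$\\
Depolarized $n$-qubit 2-design & $\theta=(1+3\eta^4)/4$ & $\gtrsim\min\{\theta^{-n/2}\sqrt N,\,N^{2/3}\}$\\
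$\sigma=I/d$ and $\rho_z\le2I/d$ & $v=d^2F^{(2)}-1\ge1/N$ & $\asymp\sqrt{N/v}$\\
Lines in a finite plane & $N=d=q^2$ & $\asymp N^{2/3}$
\end{tabular}
\end{ruledtabular}
\caption{Consequences of Theorem~\ref{thm:main} for $N$ equally likely labels. In each case Eq.~\eqref{eq:old} gives only $M_*\gtrsim\sqrt N$.}\label{tab}
\end{table}

\textit{1. Pure states.---}If every $\rho_z$ is pure and $h=1-\Tr\sigma^2\ge1/N$, then $M_*\asymp\sqrt{N/h}$. The birthday scale is thus correct for pure ensembles whose average is appreciably mixed.

\textit{2. Noisy state designs.---}Take a pure-state 2-design on $n$ qubits, and apply to each qubit a depolarizing channel that shrinks the Bloch vector by a factor $0<\eta<1$. With $\theta=(1+3\eta^4)/4$, we find $M_*\gtrsim\min\{\theta^{-n/2}\sqrt N,N^{2/3}\}$. A 2-design has $N\ge4^n/2$, so any fixed noise rate raises the cost above the birthday scale by a factor exponential in $n$.

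\textit{3. Highly mixed states.---}Suppose $\sigma=I/d$ and $\rho_z\le2I/d$. The answer is then fixed by the frame potential $F^{(2)}=N^{-2}\sum_{z,y}\Tr[\rho_z\rho_y]^2$: if $v=d^2F^{(2)}-1\ge1/N$, then $M_*\asymp\sqrt{N/v}$. For the $N=2(d^2-1)$ states $(I\pm V)/d$, with $V$ a nonidentity Pauli string, this gives $M_*\asymp N$. That is the square of the birthday bound, and it attains the worst-case scale $d\sqrt N$ of Ref.~\cite{Fanizza}. An observer who could compute $\pm V$ from $z$ would need only $O(1)$ samples.

\textit{4. Triple coincidences.---}Let $q$ be prime, $z=(a,b)\in\mathbb F_q^2$, and $\rho_z=q^{-1}\sum_x|x,ax+b\rangle\langle x,ax+b|$. Two random points on a random line look nearly independent, whereas three do not. Here $m_2\asymp N^{3/4}$ but $M_*\asymp m_3\asymp N^{2/3}$, so the higher moments in Eq.~\eqref{eq:Phi} cannot be dropped.

\section{Partial simulations and general reference ensembles}\label{sec:partial}

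A simulation may predict only a coarse feature of the conditional state, such as a conserved charge. We model this by dividing the labels into $K$ known classes, and requiring invariance only under permutations that preserve each class. We also let the reference states $\rho'_z$ be arbitrary. For each class $j$, define $\Phi_j$ by restricting the sums over $z$ in Eq.~\eqref{eq:Phi} to that class. Set $\Phi=\sum_j\Phi_j$, and define $M_\Phi$ and $M_*$ as before.

\begin{theorem}\label{thm:general}
In this setting,
\begin{equation}
c\,\min\Big\{M_\Phi,\frac1{p_{\max}\sqrt{Kd}}\Big\}\le M_*\le48\,M_\Phi.
\end{equation}
If $\rho'_z$ is constant on each class, $d$ can be replaced by $1$. If $p_z$ is also constant on each class, then $M_*\asymp M_\Phi$ for any number of classes.
\end{theorem}

As an application with $K=1$, consider two ensembles with equally likely labels. Suppose their moments agree below order $k\ge2$, and their $k$th moments are a constant Bures distance apart. For fixed $k$ and $d\le N^{2/k}$, distinguishing them takes $\Theta(N^{1-1/k})$ repetitions. Testing successively higher levels of the design hierarchy without a simulation thus approaches the full cost of postselection.

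\section{Conclusion and outlook}

We have shown that the cost of detecting a measurement-induced ensemble without a simulation is set by the Bures distances of its moments from those of the structureless ensemble. The birthday scale is the smallest value this cost can take, and mixed ensembles can exceed it by an exponential factor.

Two questions remain open. For nonuniform probabilities and $M_*\gg1/p_{\max}$, our upper bound holds but we have not matched it. Also, our optimal test is built from the moments of the ensemble. It needs no knowledge of which state belongs to which label, but it need not be computationally efficient. It would be useful to know for which physical ensembles an efficient test does as well.

\appendix

\section{Proof of Theorem \ref{thm:shuffle}}

\subsection{Bures distance and $\chi^2$ divergence}

We use the following standard facts \cite[Chapter 3]{Watrous}.
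\begin{enumerate}
\item[(i)] $\beta(X,Y)$ is the least Euclidean distance between purifications of $X$ and $Y$. It is a metric and does not increase under channels. Its square is homogeneous of degree one, additive over direct sums, and subadditive over tensor products of states.
\item[(ii)] Some projective measurement has outcome weights $u_a,v_a$ on $X,Y$ with $\sum_a(\sqrt{u_a}-\sqrt{v_a})^2=\beta(X,Y)^2$.
\item[(iii)] $\beta(X,Y)^2\le\|X-Y\|_1\le\beta(X,Y)(\sqrt{\Tr X}+\sqrt{\Tr Y})$.
\item[(iv)] For states, $\|\sqrt\rho-\sqrt\omega\|_2^2\le2\beta(\rho,\omega)^2$. This follows from the H\"older inequality $\|\sqrt\rho\sqrt\omega\|_1\le\|\rho^{1/4}\omega^{1/4}\|_2$.
\end{enumerate}

Let $\rho,\omega$ be states with $\rho$ bounded by a multiple of $\omega$, and let $\Pi_\omega$ project onto the support of $\omega$. Write $\langle f_t\rangle=\int_{\mathbb R}f_t\,dt/\cosh\pi t$, which is an average over a probability measure. Define
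\begin{equation}
T_t=\omega^{-1/2+it}\rho\,\omega^{-1/2-it}-\Pi_\omega,\qquad g_t(\rho\|\omega)=\Tr\rho T_t,\qquad \chi(\rho\|\omega)^2=\langle g_t(\rho\|\omega)\rangle.\label{eq:Tt}
\end{equation}
The $T_t$ are Hermitian and uniformly bounded, so the following identities also hold, block by block, on countable direct sums. In an eigenbasis of $\omega$,
\begin{equation}
g_t=\sum_{a,b}\frac{|(\rho-\omega)_{ab}|^2}{\sqrt{\omega_a\omega_b}}\Big(\frac{\omega_a}{\omega_b}\Big)^{it}\le g_0 .\label{eq:gt}
\end{equation}
Since $\langle e^{ixt}\rangle=1/\cosh(x/2)$, the operator $T=\langle T_t\rangle$ solves $\rho-\omega=\frac12(\omega T+T\omega)$. This is a standard representation from the theory of matrix means \cite{Hiai}, and it identifies $\chi^2$ as the Bures $\chi^2$ divergence \cite{Temme}. With the notation $\|O\|_\omega^2=\Tr\omega O^2$, we get $\Tr\omega T=0$ and
\begin{equation}
\chi^2=\Tr\rho T=\|T\|_\omega^2 .\label{eq:chi}
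\end{equation}
For any bounded Hermitian $O$, the Cauchy--Schwarz inequality gives the two bounds
\begin{align}
|\Tr(\rho-\omega)O|&\le\chi\,\|O\|_\omega,\label{eq:cs1}\\
|\Tr(\rho-\omega)O|&\le\sqrt{g_0}\,\|\omega^{1/4}O\omega^{1/4}\|_2.\label{eq:cs2}
\end{align}
In Eq.~\eqref{eq:cs1}, take $O$ to have value $u_a/v_a-1$ on outcome $a$ of the measurement in (ii). This yields $\chi^2\ge\sum_a(u_a-v_a)^2/v_a$, and hence the familiar inequality
\begin{equation}
\beta(\rho,\omega)\le\chi(\rho\|\omega).\label{eq:betachi}
\end{equation}

\subsection{A permanent estimate}

Estimates for centred matrices of the kind needed here, and their use for classical permutation mixtures, are the subject of Ref.~\cite{HNW2}. We claim no novelty for the next lemma, and include a proof for completeness. Its Gaussian step is the usual one from proofs of the Hanson--Wright inequality \cite{RV}.

\begin{lemma}\label{lem:per}
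Let $B$ be a real $N\times N$ matrix with zero row and column sums, and suppose $b=\|B\|_2\le1/72$. Then
\[
\Big|\frac{N^N}{N!}\per(J/N+B)-1\Big|\le(72b)^2 .
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Let $s_\ell$ be the sum of the permanents of all $\ell\times\ell$ submatrices of $B$, so that $s_0=1$ and $s_1=0$. Expanding the permanent gives
\[
\frac{N^N}{N!}\per(J/N+B)=\sum_{\ell=0}^N\frac{N^\ell(N-\ell)!}{N!}\,s_\ell .
\]
The coefficient of $s_\ell$ is at most $e^\ell$, because $N!/(N-\ell)!\ge(N!)^{\ell/N}\ge(N/e)^\ell$. To bound $s_\ell$, consider
\[
G(u)=\sum_\ell s_\ell u^\ell=\prod_{i}(1+\partial_{x_i})\prod_j(1+\partial_{y_j})\,e^{u\,x^TBy}\Big|_{x=y=0}.
\]
The form $x^TBy$ is unchanged when constant vectors are added to $x$ and $y$. We may therefore evaluate the derivatives at $x_i=y_j=-1$ instead.

Let $\xi=3e^{i\vartheta}$, where $\vartheta$ has density
\[
\frac1{2\pi}\Big(1+2\sum_{k\ge2}(-1)^k(1-k)3^{-k}\cos k\vartheta\Big).
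\]
This is positive, since $2\sum_{k\ge2}(k-1)3^{-k}=1/2$. We have $\E\xi^k=(-1)^k(1-k)$ for all $k\ge0$. Thus $\E\xi=0$, and $\E f(\xi)=f(-1)+f'(-1)$ for every entire function $f$. It follows that $G(u)=\E\exp(u\,\boldsymbol\xi^TB\boldsymbol\zeta)$, where all entries of $\boldsymbol\xi$ and $\boldsymbol\zeta$ are independent copies of $\xi$.

Hoeffding's lemma gives $\E e^{{\rm Re}(a\xi)}\le e^{9|a|^2/2}$ for complex $a$. Let $\boldsymbol h$ be a vector whose real and imaginary parts are independent standard Gaussian vectors. For $|u|=1/(13b)$, two applications of this inequality give
\begin{align*}
|G(u)|&\le\E\,e^{9|u|^2\|B\boldsymbol\zeta\|^2/2}=\E\,e^{3|u|\,{\rm Re}(\boldsymbol h^TB\boldsymbol\zeta)}\le\E\,e^{81|u|^2\|B^T\boldsymbol h\|^2/2}\\
&=\det\big(I-81|u|^2BB^T\big)^{-1}\le\big(1-81|u|^2b^2\big)^{-1}\le2 .
\end{align*}
Cauchy's estimate now gives $|s_\ell|\le2(13b)^\ell$. The terms with $\ell\ge2$ therefore contribute at most $2\sum_{\ell\ge2}(36b)^\ell\le(72b)^2$.
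\end{proof}

\subsection{From $N$ systems to two}

Introduce the rotated pretty good measurements (see Ref.~\cite{PGM} for $t=0$)
\begin{equation}
E_y^t=\frac1N\Big(\bar P^{-1/2+it}P_y\bar P^{-1/2-it}+I-\Pi_{\bar P}\Big).
\end{equation}
These satisfy $E^t_y\ge0$, $\sum_yE^t_y=I$ and $\Tr\bar PE_y^t=1/N$. The matrix $(A_t)_{zy}=\Tr P_zE_y^t$ is therefore doubly stochastic. Put $b_t=\|A_t-J/N\|_2$. Substituting into Eq.~\eqref{eq:Tt} gives
\begin{equation}
g_t(S_P\|\bar P^{\otimes N})=\frac{N^N}{N!}\per A_t-1,\qquad g_t(W_P\|\bar P^{\otimes2})=\|A_t\|_2^2-1=b_t^2.\label{eq:gper}
\end{equation}
The first identity is the quantum counterpart of the one in Ref.~\cite{HNW1}. By Eq.~\eqref{eq:gt}, $b_t\le b_0$ for all $t$. Write $\chi_P=\chi(W_P\|\bar P^{\otimes2})$, so that $\chi_P^2=\langle b_t^2\rangle$. Applying Lemma~\ref{lem:per} at each $t$, averaging, and using Eq.~\eqref{eq:betachi}, we obtain
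\begin{equation}
b_0\le\frac1{72}\quad\Longrightarrow\quad\beta(S_P,\bar P^{\otimes N})\le72\,\chi_P .\label{eq:mf}
\end{equation}
The same reasoning applies to the family $Q$, with $\kappa$ in place of $b_0$. In particular, $g_0(W_Q\|\bar Q^{\otimes2})=\kappa^2$ and $\chi_Q\le\kappa$.

\subsection{Transferring smallness from $Q$ to $P$}

The central step is to control $b_0$ and $\chi_P$ using only $\varepsilon$ and $\kappa$. This needs care, because $\bar P$ and $\bar Q$ need not commute or even have the same support.

\begin{lemma}\label{lem:transfer}
If $\varepsilon,\kappa\le1$, then $b_0\le\kappa+6\sqrt\varepsilon$ and $\chi_P\le2\kappa+6\varepsilon$.
\end{lemma}

\begin{proof}
Let $\tilde E_y^t=E^t_y-I/N$, which is supported on the support of $\bar P$. For the pair $(W_P,\bar P^{\otimes2})$, the operator in Eq.~\eqref{eq:Tt} is
\begin{equation}
T_t=N\sum_y\tilde E_y^t\otimes\tilde E^t_y=N\sum_yE_y^t\otimes E_y^t-I.\label{eq:T}
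\end{equation}
Since $0\le\sum_yE_y^t\otimes E_y^t\le I$, we have $-I\le T_t\le(N-1)I$. The same bounds hold for $T=\langle T_t\rangle$.

Taking a partial trace shows that $N\beta(\bar P,\bar Q)^2\le\varepsilon^2$. Measuring with $E^t$ then shows that the numbers $e_y=N\Tr\bar QE_y^t$ obey $\sum_y(\sqrt{e_y}-1)^2\le\varepsilon^2$. Consequently $e_y\le4$, and
\begin{equation}
\Tr\bar Q^{\otimes2}T_t=\frac1N\sum_y(e_y-1)^2\le9\varepsilon^2.\label{eq:prod}
\end{equation}

\emph{Bound on $b_0$.} Apply the two-outcome measurement with effect $\sum_yE^0_y\otimes E^0_y$ to $W_P$ and $W_Q$. By monotonicity of $\beta$, we have $\sqrt{1+\Tr W_QT_0}\ge\sqrt{1+b_0^2}-\varepsilon\ge0$. Squaring gives
\begin{equation}
b_0^2\le\Tr W_QT_0+2\varepsilon(1+b_0).\label{eq:b0}
\end{equation}
Define the matrices $D_{zy}=N\Tr[\bar Q^{1/2}E^0_z\bar Q^{1/2}E^0_y]$ and $\Gamma=I-J/N$. The first form of Eq.~\eqref{eq:T} gives
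\[
\big\|(\bar Q^{1/4})^{\otimes2}\,T_0\,(\bar Q^{1/4})^{\otimes2}\big\|_2=\|\Gamma D\Gamma\|_2 .
\]
The entries of $D/N$ are the outcome probabilities of $E_z^0\otimes(E_y^0)^T$ on the canonical purification of $\bar Q$, that is, the vectorization of $\bar Q^{1/2}$. On the canonical purification of $\bar P$, the same measurement has probabilities $A_0/N$. By (i) and (iv),
\[
\sum_{z,y}\Big(\sqrt{D_{zy}}-\sqrt{(A_0)_{zy}}\Big)^2\le N\big\|\bar Q^{1/2}-\bar P^{1/2}\big\|_2^2\le2\varepsilon^2 .
\]
Since $D_{zy}\le e_z\le4$ and $(A_0)_{zy}\le1$, this implies $\|D-A_0\|_2\le3\sqrt2\,\varepsilon$. As $\Gamma A_0\Gamma=A_0-J/N$, we get $\|\Gamma D\Gamma\|_2\le b_0+5\varepsilon$. Now Eq.~\eqref{eq:cs2} for the pair $(W_Q,\bar Q^{\otimes2})$, together with Eq.~\eqref{eq:prod}, yields
\[
\Tr W_QT_0\le9\varepsilon^2+\kappa(b_0+5\varepsilon).
\]
Inserting this into Eq.~\eqref{eq:b0} gives $b_0^2\le16\varepsilon+(\kappa+2\varepsilon)b_0$. Hence $b_0\le\kappa+2\varepsilon+4\sqrt\varepsilon\le\kappa+6\sqrt\varepsilon$.

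\emph{Bound on $\chi_P$.} By Eq.~\eqref{eq:chi}, we have $\|T\|_{\bar P^{\otimes2}}=\chi_P$ and
\begin{equation}
\chi_P^2=\Tr(W_P-W_Q)T+\Tr(W_Q-\bar Q^{\otimes2})T+\Tr\bar Q^{\otimes2}T.\label{eq:three}
\end{equation}
The last term is at most $9\varepsilon^2$, by Eq.~\eqref{eq:prod}.

For the first term, $P_z\le N\bar P$ implies $W_P\le N\bar P^{\otimes2}$, so $\|T\|_{W_P}\le\sqrt N\chi_P$. Choose purifications $|w\rangle$ of $W_P$ and $|w\rangle+|r\rangle$ of $W_Q$ with $\|r\|=\varepsilon/\sqrt N$. Then
\[
|\Tr(W_P-W_Q)T|\le2\|r\|\,\|T\|_{W_P}+\|r\|^2\|T\|_\infty\le2\varepsilon\chi_P+\varepsilon^2 .
\]

By Eq.~\eqref{eq:cs1}, the middle term is at most $\kappa\|T\|_{\bar Q^{\otimes2}}$. Choose purifications $|x\rangle$ of $\bar P$ and $|x\rangle+|\delta\rangle$ of $\bar Q$ with $\|\delta\|^2\le\varepsilon^2/N$. Expanding the tensor square gives
\[
\|T\|_{\bar Q^{\otimes2}}\le\|T|x,x\rangle\|+\|T|\delta,x\rangle\|+\|T|x,\delta\rangle\|+\|T|\delta,\delta\rangle\| .
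\]
The first summand equals $\chi_P$, and the last is at most $N\|\delta\|^2\le\varepsilon^2$. For the other two, the bounds on the spectrum of $T$ give $T^2\le(N-2)T+(N-1)I$. Moreover $\langle\delta,x|T|\delta,x\rangle=0$, because $\Tr\bar P\tilde E_y^t=0$. Therefore $\|T|\delta,x\rangle\|^2\le N\|\delta\|^2\le\varepsilon^2$, and likewise with the factors exchanged. We conclude that $\|T\|_{\bar Q^{\otimes2}}\le\chi_P+3\varepsilon$.

Equation~\eqref{eq:three} now gives $\chi_P^2\le(2\varepsilon+\kappa)\chi_P+10\varepsilon^2+3\kappa\varepsilon$. Hence $\chi_P\le2\varepsilon+\kappa+\sqrt{10\varepsilon^2+3\kappa\varepsilon}\le6\varepsilon+2\kappa$.
\end{proof}

\subsection{Completing the proof}

If $\kappa+6\sqrt\varepsilon\le1/72$, then Lemma~\ref{lem:transfer} lets us apply Eq.~\eqref{eq:mf} to both families. This gives
\begin{align*}
\beta(S_P,S_Q)&\le\beta(S_P,\bar P^{\otimes N})+\beta(\bar P^{\otimes N},\bar Q^{\otimes N})+\beta(\bar Q^{\otimes N},S_Q)\\
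&\le72(2\kappa+6\varepsilon)+\varepsilon+72\kappa .
\end{align*}
Otherwise $\varepsilon^2+\kappa^2$ exceeds a positive universal constant, and $\beta^2\le2$ suffices. This proves the upper bound.

For the lower bound, apply to each system the measurement in (ii) for the pair $(N\bar P,N\bar Q)$, with weights $u_a,v_a$. Ignoring outcomes with $u_a=v_a=0$, set
\[
f(a)=\frac{u_a-v_a}{u_a+v_a},\qquad\Delta=\sum_a\frac{(u_a-v_a)^2}{u_a+v_a}\ge\phi .
\]
Let $X$ be the sum of $f$ over the $N$ outcomes. Its law is unaffected by shuffling, so under either hypothesis it is a sum of independent variables. The two means differ by $\Delta$, and the two variances sum to at most $\sum_a(u_a+v_a)f(a)^2=\Delta$. Let $\mu,\nu$ be the two laws of $X$, and let $x_0$ be the midpoint of their means. By Cauchy--Schwarz,
\[
\Delta^2=\Big(\sum_x(\mu_x-\nu_x)(x-x_0)\Big)^2\le\beta(\mu,\nu)^2\cdot2\sum_x(\mu_x+\nu_x)(x-x_0)^2\le\beta(\mu,\nu)^2(2\Delta+\Delta^2).
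\]
Thus $\beta(S_P,S_Q)^2\ge\beta(\mu,\nu)^2\ge\Delta/(2+\Delta)\ge\phi/(2+\phi)$.\hfill$\square$

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{app:main}

We first work in the setting of Theorem~\ref{thm:general}. The pattern $R$ in $\Omega_M$ now also specifies the class of each sample. Let $S_{P,j}$ and $S_{Q,j}$ be the shuffled products of the records \eqref{eq:record} in class $j$, and let $\varepsilon_j,\kappa_j$ be the associated parameters.

\subsection{Upper bound on $M_*$}

Fix $m$ with $a=\min\{1,\Phi(m)\}>0$. Take a Poisson number of samples with mean $m$ and group them by label, adding empty records for the unseen labels. Shuffling within each class produces $\bigotimes_jS_{P,j}$ or $\bigotimes_jS_{Q,j}$, by an operation with the required invariance.

Measure the records as in Theorem~\ref{thm:shuffle}. The two outcome distributions have fidelity (that is, $1-\beta^2/2$) at most
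\[
\prod_j\Big(1-\frac{\min\{1,\Phi_j(m)\}}6\Big)\le e^{-a/6}.
\]
Repeat this for $L=\lceil7/a\rceil\le8/a$ independent batches. The error of the likelihood-ratio test is at most half the fidelity, and so at most $\frac12e^{-7/6}<1/6$. By Markov's inequality, more than $6Lm$ samples are requested with probability at most $1/6$, in which case we abort. Hence $M_*\le6Lm\le48m/a$. Taking the infimum over $m$ gives $M_*\le48M_\Phi$.

\subsection{Lower bound on $M_*$}

Set $m=2M$. Given the shuffled records, list all the copies they contain in a uniformly random order. Keep the first $M$, together with their classes and the information of which came from the same record. If there are fewer than $M$ copies, output a failure flag. By Cantelli's inequality this has probability at most $2M/[2M+(M+1)^2]\le1/3$, and the probability is the same under both hypotheses. Conditioned on success, the output is exactly $\Omega_M$ or $\Omega'_M$. Fact (i) and Theorem~\ref{thm:shuffle} therefore give
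\begin{equation}
\beta(\Omega_M,\Omega'_M)^2\le\frac32\sum_j\beta(S_{P,j},S_{Q,j})^2\le C\sum_j(\varepsilon_j^2+\kappa_j^2).\label{eq:depoisson}
\end{equation}

To bound $\varepsilon_j$, take a record with parameter $2m$ and assign each of its copies to one of two outputs by a fair coin toss. This channel does not depend on the label or the hypothesis, and it produces $P_z\otimes P_z$ or $Q_z\otimes Q_z$. Hence $\varepsilon_j^2\le\Phi_j(4M)$.

To bound $\kappa_j$, fix a class and let $\lambda=mp_{\max}$. Write $Y_{zk}=w_k(mp_z)(\rho'_z)^{\otimes k}$ and $Y_k=\sum_zY_{zk}$, with all labels restricted to this class. Then
\[
A_Q=\sum_{k\ge0}A^{(k)},\qquad A^{(k)}_{zy}=\Tr\big[Y_{zk}Y_k^{-1/2}Y_{yk}Y_k^{-1/2}\big],
\]
and $\kappa_j=\|\Gamma A_Q\Gamma\|_2$, where $\Gamma$ projects out the constant vector on the class.

Each $A^{(k)}$ is a Gram matrix with nonnegative entries and row sums $w_k(mp_z)\le\lambda^k/k!$. Its operator norm is therefore at most $\lambda^k/k!$. Its trace is at most $d^k\lambda^k/k!$, because $Y_{zk}\le(\lambda^k/k!)I$ and $\sum_zY_k^{-1/2}Y_{zk}Y_k^{-1/2}\le I$. It follows that $\|A^{(k)}\|_2\le x^k/k!$ with $x=\lambda\sqrt d$. If $\rho'_z$ is constant on the class, then $A^{(k)}$ has rank one, and we may take $x=\lambda$.

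For $k=0$ we have $A^{(0)}=ss^T/\sum_zs_z$, with $s_z=e^{-mp_z}\in[e^{-\lambda},1]$. So $\|\Gamma A^{(0)}\Gamma\|_2=\|\Gamma s\|^2/\sum_zs_z\le\lambda^2e^\lambda/4$. Altogether, when $x\le1$,
\[
\kappa_j\le\lambda^2e^\lambda/4+e^x-1\le3x .
\]
Substituting into Eq.~\eqref{eq:depoisson} gives
\begin{equation}
\beta(\Omega_M,\Omega'_M)^2\le C\big(\Phi(4M)+Kd\,M^2p_{\max}^2\big),\label{eq:master}
\end{equation}
which holds trivially when $x>1$. The factor $d$ is absent if $\rho'_z$ is constant on each class. If $p_z$ is also constant on each class, then every $\kappa_j$ vanishes and the second term is absent altogether.

By (iii), $p_{\rm succ}(M)\ge2/3$ forces $\beta(\Omega_M,\Omega'_M)\ge1/3$. One of the terms in Eq.~\eqref{eq:master} must then be at least a constant $c\in(0,1]$. If it is the first, then $M_\Phi\le4M/c$. If it is the second, then $M\gtrsim1/(p_{\max}\sqrt{Kd})$, with $d$ omitted where appropriate. This proves Theorem~\ref{thm:general}, and the case $K=1$, $\rho'_z=\sigma$ gives Eq.~\eqref{eq:two}.

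\subsection{The success probability}

Now let $K=1$ and $\rho'_z=\sigma$. As observed in Ref.~\cite{McGinley}, the blocks of $\Omega_M-\Omega'_M$ sum to $\sigma^{\otimes M}-\sigma^{\otimes M}=0$. The trace norm of the block with no coincidences is therefore at most the total trace norm of the other blocks. Those blocks have total weight $\gamma_M$ under each hypothesis, so (iii) gives
\[
\|\Omega_M-\Omega'_M\|_1\le4\sqrt{\gamma_M}\,\beta(\Omega_M,\Omega'_M).
\]
Combined with Eq.~\eqref{eq:master}, this proves Eq.~\eqref{eq:new} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

Finally, we verify Eq.~\eqref{eq:crude}. Put $\lambda_z=mp_z$. The terms of $\Phi$ with $k\ge2$ sum to at most $2\sum_z\sum_{k\ge2}w_k(\lambda_z)\le\sum_z\lambda_z^2$. Since $\sum_z\lambda_z(\rho_z-\sigma)=0$, fact (iii) bounds the term $k=1$ by $\|\sum_z\lambda_z(e^{-\lambda_z}-1)(\rho_z-\sigma)\|_1\le2\sum_z\lambda_z^2$.

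\section{Derivations for specific ensembles}\label{app:examples}

For equally likely labels we have $\beta_1=0$, and so
\begin{equation}
\Phi(m)=e^{-m/N}\sum_{k\ge2}(m/m_k)^k .\label{eq:flat}
\end{equation}
If $m\le m_0/2$, then $\Phi(m)\le2(m/m_0)^2\le m/m_0$. It follows that $M_\Phi\ge m_0/2$. For finite $m_0$ we also have $\Phi(m_0)\ge e^{-m_0/N}$, so $M_\Phi\le e^{m_0/N}m_0$. The corollary now follows from Theorem~\ref{thm:main}. Below we also use the bound $m_k\ge N^{1-1/k}$ for $k\ge2$, which holds because $\beta_k^2\le2$.

\textit{1. Pure states.---}The antisymmetric subspace has weight $0$ in $\rho^{(2)}$ and weight $h/2$ in $\sigma^{\otimes2}$. Hence $\beta_2^2\ge h/2$, and $m_2\le2\sqrt{N/h}\le2N$. A top eigenvector $|\psi\rangle$ of $\sigma$ has eigenvalue at least $1-h$. By convexity, both $\rho^{(k)}$ and $\sigma^{\otimes k}$ have weight at least $(1-h)^k\ge1-kh$ on $|\psi\rangle^{\otimes k}$. Each is thus within Bures distance $\sqrt{2kh}$ of this pure state, so $\beta_k^2\le8kh$. This gives $m_k\ge N(8Nh)^{-1/k}\ge\sqrt{N/(8h)}$ for all $k\ge2$.

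\textit{2. Noisy state designs.---}Let $|V|$ denote the weight of a Pauli string $V$. After the noise, $\sigma=I/d$ and
\[
\rho^{(2)}=\frac I{d^2}+\frac1{d^2(d+1)}\sum_{V\ne I}\eta^{2|V|}\,V\otimes V .
\]
By Eq.~\eqref{eq:betachi}, $\beta_2^2\le(d+1)^{-2}\sum_{V\ne I}\eta^{4|V|}\le\theta^n$. Thus $m_2\ge\theta^{-n/2}\sqrt N$, while $m_k\ge N^{2/3}$ for $k\ge3$. The bound $N\ge4^n/2$ holds because the noiseless second moment has rank $d(d+1)/2$.

\textit{3. Highly mixed states.---}For independent labels $z,y$, the variable $X=d\Tr[\rho_z\rho_y]-1$ lies in $[-1,1]$, with $\E X=0$ and $\E X^2=v$. Equation~\eqref{eq:betachi} gives $\beta_k^2\le\E(1+X)^k-1\le2^kv$. Hence $m_k\ge\frac12N(Nv)^{-1/k}\ge\frac12\sqrt{N/v}$. Conversely, the eigenvalues $r_i$ of $d^2\rho^{(2)}$ lie in $[0,4]$, so
\[
\beta_2^2=\frac1{d^2}\sum_i(\sqrt{r_i}-1)^2\ge\frac1{9d^2}\sum_i(r_i-1)^2=\frac v9 .
\]
Thus $m_2\le\sqrt{18N/v}\le5N$. For the states $(I\pm V)/d$, we have $X=\pm1$ when the two Pauli strings agree and $X=0$ otherwise. This gives $v=1/(d^2-1)=2/N$.

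\textit{4. Triple coincidences.---}Here $\sigma=I/q^2$, and all the states are diagonal. The distributions $\rho^{(2)}$ and $\sigma^{\otimes2}$ agree on pairs of points with different $x$. On pairs with equal $x$, the former forces the two points to coincide. This gives $\beta_2^2=2q^{-1}(1-q^{-1/2})$, and so $m_2\asymp N^{3/4}$. The distribution $\rho^{(3)}$ is supported on at most $q^5$ of the $q^6$ triples of points. Hence $\beta_3^2\ge2(1-q^{-1/2})$ and $m_3\asymp N^{2/3}$. All higher $m_k$ are at least $N^{2/3}$.

\textit{5. Matching moments.---}For the application in Section~\ref{sec:partial}, replace $\sigma^{\otimes k}$ in Eq.~\eqref{eq:mk} by the $k$th moment of $\mathcal E'$. Equation~\eqref{eq:flat} and the resulting bounds on $M_\Phi$ are unchanged. Now $m_j=\infty$ for $j<k$, $m_k=\Theta(N^{1-1/k})$, and $m_j\ge N^{1-1/k}$ for $j>k$. So $M_\Phi=\Theta(N^{1-1/k})$. Since $N/\sqrt d\ge N^{1-1/k}$, Theorem~\ref{thm:general} gives the same order for $M_*$.

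\end{document}
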